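\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cplus}{c_{+}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Uniqueness and Phase Transitions for Optimal Sub-Gamma Scales
of Infinitely Divisible Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

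\begin{abstract}
Consider a centered infinitely divisible law with finite variance $V$, some
positive jumps, and exponential moments up to an abscissa $\tau>0$. Chen and
Wang expressed its variance-exact right sub-gamma scale as a supremum and left
the uniqueness of the maximizer open, even for Skellam laws. We solve this
variational problem under a regularity condition on the positive jumps alone.
The condition holds for a single positive jump size and for log-concave,
tempered stable, and negative binomial L\'evy measures. Under it, the scale
equals $\kappa_3/(3V)$ exactly when $\kappa_3>0$, $3V\leq\tau\kappa_3$, and
$3V\kappa_4\leq4\kappa_3^2$. Otherwise the scale equals $1/\tau$ or is attained
at a unique nondegenerate maximizer. When $\tau=\infty$, regularity is also
necessary for this cumulant test to remain valid under positive exponential
tilts and Gaussian perturbations. Without regularity, we determine every
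possible set of interior maximizers: for scale $c$, these are $(0,1/c)$ and its
subsets $Z$ with $\sum_{t\in Z}(1-ct)<\infty$. A law with $n$ positive jump
sizes has at most $n$ maximizers, and this bound is attained.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Bernstein-type tail estimates for a centered variable $X$ are usually derived
from the right sub-gamma inequality
\begin{equation}
 K(t)=\log\E e^{tX}\leq\frac{vt^2}{2(1-ct)},\qquad 0\leq t<1/c,
 \label{eq:subgamma}
\end{equation}
with variance factor $v$ and scale $c$ \citep{boucheron2013}. The factor cannot
be smaller than the variance $V$. For $v\geq V$, let $c(v)$ be the least scale
for which \eqref{eq:subgamma} holds, and put $\cplus=c(V)$. The left scale of
$X$ is the right scale of $-X$, so we only discuss the right one.

Let $X$ be infinitely divisible with $0<V<\infty$, and set
$\tau=\sup\{t\geq0:K(t)<\infty\}$. By Theorems 3.1 and 3.2 of
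\citet{chen2026directional}, $\cplus=0$ if $X$ has no positive jumps, and
$\cplus=\infty$ if $\tau=0$. In all other cases
\begin{equation}
 c(v)=\sup_{t>0}\Psi_v(t)\in(0,\infty),
 \qquad
 \Psi_v(t)=\frac1t-\frac{vt}{2K(t)},
 \label{eq:variational}
\end{equation}
with $1/\infty=0$. That paper proves \eqref{eq:variational} for $v=V$. The
spectrally positive case is due to \citet{chen2026spectrally}, the version for
random vectors to \citet{chen2026radial}, and the case $v>V$ to
\citet{chen2026frontiers}.

Formula \eqref{eq:variational} does not locate the supremum. Write $\kappa_j$
for the $j$th cumulant. The scale $\cplus$ may be the limit $\kappa_3/(3V)$ of
$\Psi_V$ at zero (local control), the value $1/\tau$ (boundary control), or a
maximum in $(0,\tau)$ (interior control). Local control requires
\begin{equation}
 \kappa_3>0,\qquad 3V\leq\tau\kappa_3,\qquad 3V\kappa_4\leq4\kappa_3^2;
 \label{eq:test}
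\end{equation}
see \citet[Proposition 3.3]{chen2026directional}. We call \eqref{eq:test} the
\emph{cumulant test}. The converse is known for particular families, namely
Skellam laws \citep{chen2026directional}, compound Poisson laws with Gamma
jumps \citep{chen2026spectrally}, and one-sided tempered stable laws
\citep{chen2026frontiers}. For spectrally positive laws,
\citet{chen2026spectrally} identifies local control with membership of a
transformed law in the M-class of \citet{klar2003}, which is again an inequality
on a whole interval. Uniqueness of an interior maximizer is left open both for
the Skellam family and for the two-point example of \citet{chen2026spectrally}.

We answer these questions for a nonparametric class of laws. The class is
defined by a regularity condition on the positive part of the L\'evy measure,
and it puts no restriction on the Gaussian part or the negative jumps. In this
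class, $\Psi_v$ takes every value above $1/\tau$ at most twice, and the cumulant
test is sufficient for local control (Theorem~\ref{thm:main}). When
$\tau=\infty$, the variational formula becomes
\begin{equation}
 \cplus=
 \begin{cases}
  \kappa_3/(3V),&\text{if }\kappa_3>0\text{ and }3V\kappa_4\leq4\kappa_3^2,\\
  \Psi_V(t_*),&\text{otherwise},
 \end{cases}
 \label{eq:intro-solution}
\end{equation}
where $t_*$ is the only $t>0$ satisfying
\begin{equation}
 Vt^2\{tK'(t)-K(t)\}=2K(t)^2,\qquad K(t)>Vt^2/2.
 \label{eq:intro-root}
\end{equation}
The Skellam threshold $(2+\sqrt3)/4$ is one instance of
\eqref{eq:intro-solution}. For $\tau=\infty$, the regularity condition is exact:
if it fails, the cumulant test gives a wrong answer after a suitable exponential
tilt of the positive jumps and a suitable choice of Gaussian part
(Theorem~\ref{thm:necessity}).

We then drop regularity and classify the maximizers of $\Psi_V$. A set
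$Z\subset(0,1/c)$ is the set of interior maximizers of some infinitely divisible
law with $\cplus=c$ if and only if
\begin{equation}
 Z=(0,1/c)\qquad\text{or}\qquad\sum_{t\in Z}(1-ct)<\infty
 \label{eq:blaschke}
\end{equation}
(Theorem~\ref{thm:sets}). With $n$ positive jump sizes there are at most $n$
maximizers, and any $n$ points of $(0,1/c)$ can occur
(Theorem~\ref{thm:atoms}). Thus uniqueness can already fail with two positive
jump sizes.

Several of our tools have precedents. Counting zeros of derivatives of the gap
between $K$ and its envelope is used for sub-Gaussian proxies by
\citet{atouani2025} and \citet{barreto2026}. The sign-change argument for
unimodal densities is of the kind developed by \citet{karlin1961}. Quadratic
majorants of the exponential go back to \citet{bennett1962}, and principal
representations belong to the Markov--Krein theory \citep{karlin1966}. Our use
of Blaschke products follows the complex-analytic proof of the M\"untz--Sz\'asz
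theorem \citep[Chapter 15]{rudin1987}.

Section~\ref{sec:regular} defines regular jump measures and gives examples.
Section~\ref{sec:solution} solves the variational problem for them, and
Section~\ref{sec:range} examines how far the cumulant test extends.
Section~\ref{sec:sets} classifies maximizer sets. Section~\ref{sec:families}
treats Skellam laws and log-concave jumps.

\section{The gap function and regular jump measures}
\label{sec:regular}

Throughout, $X$ is centered and infinitely divisible, with Gaussian variance
$a$, L\'evy measure $\nu$, and variance $V\in(0,\infty)$. The restriction of
$\nu$ to $(0,\infty)$ is denoted by $\nu_+$; it determines $\tau$. We assume
that $\nu_+\neq0$ and $\tau>0$. Then \eqref{eq:variational} holds, and $c(v)$ is
itself feasible in \eqref{eq:subgamma}. Since $\Psi_v(t)=1/t$ for $t>\tau$, we
have $c(v)\geq1/\tau$.

The Kolmogorov canonical measure $H=a\delta_0+x^2\nu(\dd x)$ has mass $V$, and
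\begin{equation}
 K(t)=\int k_t(x)\,H(\dd x),\qquad
 k_t(x)=\frac{e^{tx}-1-tx}{x^2}=t^2\int_0^1(1-b)e^{btx}\dd b.
 \label{eq:canonical}
\end{equation}
Every finite measure on $\R$ is the canonical measure of a centered infinitely
divisible law \citep{sato1999}. Put
\begin{equation*}
 w(t)=K''(t)=\int e^{tx}H(\dd x).
\end{equation*}
This function is continuous on $[0,\tau)$ and analytic on $(0,\tau)$. We allow
the cumulants $\kappa_j=\int x^j\nu(\dd x)$ to take the values
$\kappa_3=-\infty$ and $\kappa_4=\infty$. Monotone and dominated convergence
give $w'(0+)=\kappa_3$ and $w''(0+)=\kappa_4$. By Taylor's formula,
\begin{equation}
 \Psi_V(0+)=\frac{\kappa_3}{3V},\qquad \Psi_v(0+)=-\infty\quad(v>V).
 \label{eq:origin}
\end{equation}

For $v\geq V$ and $c>0$, define the gap function
\begin{equation*}
 F(t)=\frac{vt^2}{2(1-ct)}-K(t),\qquad 0\leq t<\min\{1/c,\tau\}.
\end{equation*}
It satisfies $F(0)=F'(0)=0$ and, for $t>0$,
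\begin{equation}
 c-\Psi_v(t)=\frac{1-ct}{tK(t)}F(t),
 \qquad
 F''(t)=\frac{v}{(1-ct)^3}-w(t).
 \label{eq:gap}
\end{equation}
The positive zeros of $F$ are therefore the solutions of $\Psi_v=c$ in this
range, with the same multiplicities. For $v=V$, the envelope in
\eqref{eq:subgamma} is the cumulant generating function of the centered compound
Poisson law whose L\'evy and canonical measures are
\begin{equation}
 \nu_c(\dd x)=\frac{V}{2c^3}e^{-x/c}\dd x\quad(x>0),
 \qquad H_c=x^2\nu_c(\dd x).
 \label{eq:equality-law}
\end{equation}
This is the equality law of \citet[Proposition 5.1]{chen2026directional}.

Our hypothesis is expressed through the tilted moments of the positive jumps.
For $j\geq2$ and $0\leq t<\tau$, let
\begin{equation*}
 m_j(t)=\int x^je^{tx}\nu_+(\dd x),
 \qquad
 \rho_j(t)=\frac{(j+1)m_j(t)}{m_{j+1}(t)}.
\end{equation*}
Note that $m_j'=m_{j+1}$. For the equality law, every $\rho_j(t)$ equals
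$\tau-t$.

\begin{definition}[Regular jump measures]
\label{def:regular}
The measure $\nu_+$ is \emph{regular} if there is $t_0\in[0,\tau]$ such that
\begin{align}
 \rho_3(t)&<\rho_2(t), && 0\leq t<t_0,\label{eq:regular-1}\\
 \min\{\rho_3(t),\tau-t\}&\leq\rho_4(t), && t_0<t<\tau.\label{eq:regular-2}
\end{align}
\end{definition}

In particular, $\nu_+$ is regular if $4m_3m_5\leq5m_4^2$ on $(0,\tau)$, since
this inequality says that $\rho_3\leq\rho_4$. We call a function $g$ unimodal if
every set $\{g>C\}$ is an interval. Monotone functions are included.

\begin{proposition}[Sufficient conditions]
\label{prop:examples}
The measure $\nu_+$ is regular in each of the following cases.
\begin{enumerate}
\item It is supported in $[b,r_0b]$ for some $b>0$, where $r_0=(3+\sqrt5)/2$.
No larger constant has this property.
\item It has a density $f$ such that $e^{sx}f(x)$ is unimodal on $(0,\infty)$
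for every $s\in(0,\tau)$. This covers log-concave densities and the tempered
stable densities $Cx^{-1-\alpha}e^{-\tau x}$ with $\alpha<2$.
\item It is a negative binomial L\'evy measure
$\lambda\sum_{k\geq1}k^{-1}e^{-\tau k}\delta_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We take $t_0=0$ in all three cases.

In case 1, integration of $(x-b)(r_0b-x)\geq0$ against $x^3e^{tx}\nu_+(\dd x)$
gives $m_5+r_0b^2m_3\leq(1+r_0)bm_4$. The arithmetic--geometric mean inequality
then yields Kantorovich's bound
\begin{equation*}
 4m_3m_5\leq\frac{(1+r_0)^2}{r_0}m_4^2=5m_4^2.
\end{equation*}
For sharpness, let $r_0<r\leq3$ and $\nu_+=\delta_1+r^{-4}\delta_r$. At $t=0$,
\begin{equation*}
 \rho_2=\frac{3(1+r^2)}{r(1+r)},\qquad
 \rho_3=\frac{2(1+r)}{r},\qquad
 \rho_4=\frac{10}{1+r}.
\end{equation*}
Here $\rho_3>\rho_2$, which forces $t_0=0$. Since also $\rho_3>\rho_4$ and
$\tau=\infty$, condition \eqref{eq:regular-2} fails near zero.

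In case 2, suppose that $\rho_4(t)<\sigma<\min\{\rho_3(t),\tau-t\}$. Put
$g(x)=e^{(t+\sigma)x}f(x)$ and
\begin{equation*}
 \mu_j=\frac{\sigma^{j+1}m_j(t)}{j!}
 =\int_0^\infty g(x)\frac{\sigma^{j+1}x^je^{-\sigma x}}{j!}\dd x.
\end{equation*}
Because $\mu_j/\mu_{j+1}=\rho_j(t)/\sigma$, there is a constant $C$ with
$\mu_4<C<\min\{\mu_3,\mu_5\}$. The function
$h(x)=x^3e^{-\sigma x}\{g(x)-C\}$ then satisfies
\begin{equation*}
 \int_0^\infty h\dd x>0,\qquad
 \int_0^\infty xh\dd x<0,\qquad
 \int_0^\infty x^2h\dd x>0.
\end{equation*}
The set $\{g>C\}$ is a nonempty interval with endpoints
$0\leq x_1<x_2\leq\infty$. The polynomial
\begin{equation*}
 q(x)=(x_1-x)(1-x/x_2)=x_1-(1+x_1/x_2)x+x^2/x_2
\end{equation*}
satisfies $qh\leq0$, whereas the three displayed signs give $\int qh\dd x>0$.
This is a contradiction.

In case 3, set $y=\tanh((\tau-t)/2)$. Then $m_2=\lambda(y^{-2}-1)/4$ and
$y'=-(1-y^2)/2$, and differentiation gives
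\begin{equation*}
 \rho_3=\frac{8y}{3-y^2},\qquad \rho_4=\frac{5y(3-y^2)}{2(3-2y^2)}.
\end{equation*}
The inequality $\rho_3\leq\rho_4$ is equivalent to $(5y^2-3)(y^2+1)\geq0$, so it
holds when $y^2\geq3/5$. When $y^2<3/5$,
\begin{equation*}
 \tau-t=2\sum_{k\geq0}\frac{y^{2k+1}}{2k+1}
 \leq\frac{2y(3-2y^2)}{3(1-y^2)}\leq\rho_4,
\end{equation*}
because the last inequality reduces to $y^4+12y^2\leq9$.
\end{proof}

\section{Solution of the variational problem}
\label{sec:solution}

For a finite $s\in(0,\tau]$ and $c=1/s$, define
\begin{equation*}
 \phi(t)=(1-ct)^3w(t),\qquad D_s(t)=(s-t)w'(t)-3w(t).
\end{equation*}
Then $\phi(0)=V$ and, on $(0,s)$,
\begin{equation}
 F''(t)=\frac{v-\phi(t)}{(1-ct)^3},\qquad \phi'(t)=c(1-ct)^2D_s(t).
 \label{eq:phi}
\end{equation}
Write $w=m_2+w_-$, where $w_-(t)=\int_{(-\infty,0]}e^{tx}H(\dd x)$. The
derivatives of $w_-$ alternate in sign. For $0<t<s$, it follows that
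\begin{align}
 D_s&=(s-t)w'-3w\leq m_3\,(s-t-\rho_2),\label{eq:D0}\\
 D_s'&=(s-t)w''-4w'\geq m_4\,(s-t-\rho_3),\label{eq:D1}\\
 D_s''&=(s-t)w'''-5w''\leq m_5\,(s-t-\rho_4).\label{eq:D2}
\end{align}
If $\kappa_4<\infty$, then $D_s$ is continuously differentiable on $[0,s)$, and
the first two bounds also hold at zero. These three bounds remove the Gaussian
part and the negative jumps from the problem.

\begin{lemma}[No return]
\label{lem:no-return}
Let $\nu_+$ be regular and $0\leq\alpha<s$. If $\alpha=0$, assume that
$\kappa_4<\infty$. If $D_s(\alpha)=0$ and $D_s'(\alpha)\leq0$, then $D_s\leq0$
on $(\alpha,s)$.
\end{lemma}

\begin{proof}
By \eqref{eq:D0} and \eqref{eq:D1},
$\rho_2(\alpha)\leq s-\alpha\leq\rho_3(\alpha)$. Hence $\alpha\geq t_0$ by
\eqref{eq:regular-1}. It suffices to show that $D_s'\leq0$ on $(\alpha,s)$.

Suppose that $D_s'(\beta)>0$ for some $\beta\in(\alpha,s)$. We have
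$D_r'=D_s'-(s-r)w''$ and $w''>0$. Thus, for $r\in(\beta,s)$ close enough to $s$,
\begin{equation*}
 D_r'(\alpha)<0<D_r'(\beta).
\end{equation*}
Let $\gamma$ be the first zero of $D_r'$ after $\alpha$. The mean value theorem
gives $t\in(\alpha,\gamma)$ with $D_r'(t)<0<D_r''(t)$. Applying \eqref{eq:D1}
and \eqref{eq:D2} with $r$ in place of $s$, we obtain
\begin{equation*}
 \rho_4(t)<r-t<\rho_3(t).
\end{equation*}
Since $r<\tau$ and $t>t_0$, this contradicts \eqref{eq:regular-2}.
\end{proof}

\begin{theorem}[Cumulant test and unique maximizer]
\label{thm:main}
Suppose that $\nu_+$ is regular, and let $v\geq V$.
\begin{enumerate}
\item For every $c>1/\tau$, the equation $\Psi_v(t)=c$ has at most two positive
solutions, counted with multiplicity.
\item The equality $\cplus=\kappa_3/(3V)$ holds if and only if \eqref{eq:test}
holds.
\item Suppose that $c(v)>1/\tau$, which is automatic if $\tau=\infty$. Then
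\begin{equation*}
 J=\{t>0:\Psi_v(t)>1/\tau\}
\end{equation*}
is an interval. If $v=V$ and \eqref{eq:test} holds, then $\Psi_v'<0$ on $J$ and
the supremum in \eqref{eq:variational} is not attained. In every other case,
$\Psi_v$ has exactly one stationary point $t_v$ in $J$. This point is the unique
global maximizer, and $\Psi_v''(t_v)<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, let $s=1/c<\tau$. Since $K(s)<\infty$ and $\Psi_v(t)\leq1/t$,
\begin{equation}
 \Psi_v(t)<c\qquad\text{for }t\geq1/c.
 \label{eq:beyond}
\end{equation}
We therefore have to count the zeros of $F$ in $(0,s)$. The function $D_s$ is
analytic on $(0,\tau)$ and $D_s(s)=-3w(s)<0$, so its zeros are isolated. If
$D_s$ is positive at a point of $(0,s)$, then its next zero satisfies the
hypotheses of Lemma~\ref{lem:no-return}. Hence $\{t\in(0,s):D_s(t)>0\}$ is
either empty or an interval $(\alpha,\beta)$. In the first case, $\phi$ is
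strictly decreasing on $[0,s]$. In the second, it is strictly decreasing on
$[0,\alpha]$, strictly increasing on $[\alpha,\beta]$, and strictly decreasing
on $[\beta,s]$. As $\phi(0)\leq v$, the equation $\phi=v$ has at most two
solutions in $(0,s)$. By \eqref{eq:phi}, $F''$ has at most two distinct zeros
there.

Suppose that $F$ has at least three zeros in $(0,s)$, counted with multiplicity,
and recall that $F(0)=F'(0)=0$. If they are not all equal, Rolle's theorem shows
that $F'$ has three distinct zeros in $(0,s)$, and then that $F''$ has three as
well. If they all equal $t_1$, then $F''$ vanishes at $t_1$ and at two points of
$(0,t_1)$. Both cases are impossible, which proves part 1.

For part 2, take $v=V$. Either side of the equivalence implies that
$c=\kappa_3/(3V)$ is positive and that $s=1/c\leq\tau$. For this value of $s$,
\begin{equation*}
 D_s(0+)=0,\qquad D_s'(0+)=\frac{3V\kappa_4-4\kappa_3^2}{\kappa_3}.
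\end{equation*}
If the last quantity is positive or infinite, then $\phi>V$ just to the right of
zero. There $F<0$, so $c$ is not feasible. Otherwise
Lemma~\ref{lem:no-return} applies with $\alpha=0$. It gives $\phi\leq V$, hence
$F''\geq0$ and $F\geq0$ on $(0,s)$. Thus $\cplus\leq c$, and the reverse
inequality follows from \eqref{eq:origin}.

For part 3, note that $J$ is a nonempty open subset of $(0,\tau)$. Suppose that
$t_1<t_2<t_3$, with $t_1,t_3\in J$ and $t_2\notin J$. Choose $c$ strictly
between $1/\tau$ and $\min\{\Psi_v(t_1),\Psi_v(t_3)\}$. By \eqref{eq:beyond},
this value is taken in each of $(t_1,t_2)$, $(t_2,t_3)$, and $(t_3,1/c)$,
contrary to part 1. Hence $J$ is an interval.

Suppose that $J$ contains a stationary point $t_v$, and put $c=\Psi_v(t_v)$. By
part 1, $t_v$ is a zero of $\Psi_v-c$ of multiplicity exactly two, and there is
no other zero. In view of \eqref{eq:beyond}, $\Psi_v<c$ at all other points. So
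$t_v$ is the unique global maximizer and $\Psi_v''(t_v)<0$. It follows that $J$
contains no other stationary point. Thus $\Psi_v$ increases strictly on
$J\cap(0,t_v)$, and $\Psi_v(0+)<c(v)$.

Suppose instead that $J$ contains no stationary point. If $t\in J$ and
$1/\tau<c<\Psi_v(t)$, then \eqref{eq:beyond} shows that the value $c$ is taken
at a later point of $J$. Hence $\Psi_v'<0$ on $J$. The left endpoint of $J$ must
be zero, since at a positive left endpoint $\Psi_v$ would equal $1/\tau$.
Therefore $c(v)=\Psi_v(0+)$, and the supremum is not attained. By
\eqref{eq:origin} and part 2, this second alternative occurs exactly when $v=V$
and \eqref{eq:test} holds.
\end{proof}

The stationary equation is $vt^2(tK'-K)=2K^2$, so the theorem proves
\eqref{eq:intro-solution} and \eqref{eq:intro-root}. It also sharpens the
convexity of $v\mapsto c(v)$, which was shown by
\citet[Theorem 3.5]{chen2026frontiers}.

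\begin{corollary}[Analytic frontier]
\label{cor:frontier}
If $\nu_+$ is regular, then $t_v$ and $c(v)$ are real analytic on
$\{v>V:c(v)>1/\tau\}$. On this set, $\mathrm{d}t_v/\mathrm{d}v>0$ and
$c''(v)>0$.
\end{corollary}

\begin{proof}
Since $\Psi_v''(t_v)<0$, the implicit function theorem continues $t_v$
analytically as a stationary point. For nearby $v$, the stationary value remains
above $1/\tau$, so this point is the global maximizer by
Theorem~\ref{thm:main}. Strict convexity of $K$ gives
$A=\partial_v\partial_t\Psi_v=(tK'-K)/(2K^2)>0$. Evaluating at $t_v$, we get
$\mathrm{d}t_v/\mathrm{d}v=-A/\Psi_v''$ and $c''(v)=-A^2/\Psi_v''$.
\end{proof}

\section{The range of the cumulant test}
\label{sec:range}

When all positive exponential moments exist, regularity is exactly the condition
under which the cumulant test is stable under tilting and perturbation.

\begin{theorem}[Necessity of regularity]
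\label{thm:necessity}
Suppose that $\tau=\infty$. The following statements are equivalent.
\begin{enumerate}
\item The measure $\nu_+$ is regular.
\item For every $\theta\geq0$ and every law in the standing class with positive
L\'evy measure $e^{\theta x}\nu_+(\dd x)$, condition \eqref{eq:test} implies
$\cplus=\kappa_3/(3V)$.
\end{enumerate}
If they fail, a counterexample exists without negative jumps.
\end{theorem}

\begin{proof}
Tilting replaces $\rho_j(t)$ by $\rho_j(\theta+t)$, so it preserves regularity.
The first statement therefore implies the second by Theorem~\ref{thm:main}.

Conversely, define $Q=4m_3^2/(3m_4)-m_2$. Direct calculation gives
\begin{equation*}
 Q=\frac{m_3}{3}(\rho_3-\rho_2),\qquad
 Q'=\frac{5m_3}{3}\left(1-\frac{\rho_3}{\rho_4}\right).
\end{equation*}
Let $t_0=\inf\{t\geq0:Q(t)\geq0\}$, so that \eqref{eq:regular-1} holds. If
$\nu_+$ is not regular, then $t_0<\infty$ and $Q'$ is negative somewhere in
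$(t_0,\infty)$. Choose $t_0<t_1<t_2$ with $Q(t_2)<Q(t_1)$, and let $\theta$ be
the largest maximizer of $Q$ on $[t_0,t_2]$. Then $\theta<t_2$ and
$Q(\theta)\geq Q(t_0)\geq0$.

Take the law with Gaussian variance $Q(\theta)$ and L\'evy measure
$e^{\theta x}\nu_+(\dd x)$. For this law, $w(t)=Q(\theta)+m_2(\theta+t)$ and
\begin{equation*}
 9w^{7/3}(w^{-1/3})''=4(w')^2-3ww''
 =3m_4(\theta+t)\{Q(\theta+t)-Q(\theta)\}.
\end{equation*}
The right side vanishes at zero, so \eqref{eq:test} holds. It is negative for
small $t>0$, so $w^{-1/3}$ lies strictly below its tangent $V^{-1/3}(1-ct)$
there, where $c=\kappa_3/(3V)$. By \eqref{eq:gap}, $F''<0$ and $F<0$ just to the
right of zero. Hence $\cplus>c$.
\end{proof}

For an individual law, regularity can be replaced by a bound on the largest
jump.

\begin{proposition}[Bounded positive jumps]
\label{prop:bounded}
Suppose that $\kappa_3>0$ and $\nu((2\kappa_3/V,\infty))=0$. Then
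$\cplus=\kappa_3/(3V)$ if and only if $3V\kappa_4\leq4\kappa_3^2$. The factor
$2$ cannot be increased.
\end{proposition}

\begin{proof}
The proof of necessity in part 2 of Theorem~\ref{thm:main} did not use
regularity. For sufficiency, rescale so that $\kappa_3=3V$, and let $Y$ have law
$H/V$. Then $Y\leq6$, $\E Y=3$, and $\E Y^2\leq12$. Let $W$ be Gamma with shape
$3$ and scale $1$. Its first three moments are $3$, $12$, and $60$, so
$\E[(W-2)^2(W-6)]=0$.

Fix $0<t<1$, and let $q$ be the quadratic Hermite interpolant of $e^{ty}$ at the
nodes $2,2,6$. All derivatives of $e^{ty}$ are positive. Hence $q$ has a
positive leading coefficient, and the remainder formula gives $e^{ty}\leq q(y)$
for $y\leq6$. The cubic interpolant at $2,2,6,6$ differs from $q$ by a multiple
of $(y-2)^2(y-6)$ and lies below $e^{ty}$ everywhere. Consequently,
\begin{equation*}
 w(t)/V=\E e^{tY}\leq\E q(Y)\leq\E q(W)\leq\E e^{tW}=(1-t)^{-3}.
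\end{equation*}
By \eqref{eq:gap}, the scale $1$ is feasible. By \eqref{eq:origin}, it is
optimal.

For $b>6$, let $Y$ have mean $3$ and take the values $b$ and $3-3/(b-3)$. Then
$\E Y^2=12$, so the corresponding law passes the cumulant test. However,
\begin{equation*}
 \E(Y-3)^3=3\{b-3-3/(b-3)\}>6=\E(W-3)^3.
\end{equation*}
Thus $w(t)>V(1-t)^{-3}$ for small $t>0$, and the scale $1$ is not feasible.
\end{proof}

\section{Maximizer sets of general laws}
\label{sec:sets}

In this section $v=V$, and regularity is not assumed. The set of interior
maximizers is
\begin{equation*}
 Z(X)=\{t\in(0,\tau):\Psi_V(t)=\cplus\}.
\end{equation*}
It is contained in $(0,1/\cplus)$, and it is the set of positive zeros of the
gap function with $c=\cplus$.

\begin{theorem}[Classification of maximizer sets]
\label{thm:sets}
Let $V,c>0$ and $Z\subset(0,1/c)$. There is a law in the standing class with
variance $V$, scale $\cplus=c$, and $Z(X)=Z$ if and only if \eqref{eq:blaschke}
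holds. The law can always be chosen compound Poisson with positive jumps. The
case $Z=(0,1/c)$ occurs only for the equality law \eqref{eq:equality-law}.
\end{theorem}

\begin{proof}
By rescaling $X$ and multiplying $K$ by a constant, we may assume that $V=c=1$.

Let $X$ have $\cplus=1$, and suppose first that $Z(X)$ accumulates at zero. By
Rolle's theorem, the zeros of every derivative of $F$ accumulate at zero. For
$j\geq0$,
\begin{equation*}
 F^{(j+2)}(t)=\int x^je^{tx}H_1(\dd x)-\int x^je^{tx}H(\dd x)
 \longrightarrow\int x^jH_1(\dd x)-\int x^jH(\dd x)
\end{equation*}
in $[-\infty,\infty]$ as $t\downarrow0$. Here we use dominated convergence on
the positive half-line and monotone convergence on the negative one. Each limit
must be zero. The Gamma law $H_1$ is determined by its moments, so $H=H_1$.
Thus $X$ has the equality law and $Z(X)=(0,1)$.

Suppose next that $Z(X)$ does not accumulate at zero, so that $F\not\equiv0$. By
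\eqref{eq:canonical}, $K$ extends analytically to $0<\re z<1$, with
\begin{equation*}
 |K(z)|\leq\frac{|z|^2K(\re z)}{(\re z)^2}\leq\frac{|z|^2}{2(1-\re z)}.
\end{equation*}
On the disc $|z-1/2|<1/2$ we have $|1-z|^2<1-\re z$. Hence $(1-z)^2F(z)$ is
bounded there. The zeros of a nonzero bounded analytic function on a disc have
summable distances to the boundary \citep[Theorem 15.23]{rudin1987}. This gives
$\sum_{t\in Z(X)}\min\{t,1-t\}<\infty$. Since $Z(X)$ is bounded away from zero,
$\sum_{t\in Z(X)}(1-t)<\infty$.

We turn to the construction. The empty set is realized by $a=0$ and
$\nu=\delta_3/9$, by Theorem~\ref{thm:main}. Let $Z\neq\emptyset$ satisfy
$\sum_{t\in Z}(1-t)<\infty$. For $\re z<1$, define
\begin{equation*}
 B(z)=\prod_{t\in Z}\frac{t-z}{2-t-z},\qquad
 G(z)=\frac{z^3B(z)^2}{(2-z)^5}.
\end{equation*}
Each factor of $B$ has modulus less than one and differs from one by
$2(1-t)/(2-t-z)$. The product therefore converges locally uniformly, is real on
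the real axis, and vanishes exactly on $Z$. Since $|z|\leq|2-z|$, we have
$|G(z)|\leq|2-z|^{-2}$. By Cauchy's theorem, the real function
\begin{equation*}
 h(x)=\frac1{2\pi}\int_{\R}G(\sigma+iy)e^{-(\sigma+iy)x}\dd y
\end{equation*}
does not depend on $\sigma<1$. It satisfies
$|h(x)|\leq e^{-\sigma x}/\{2(2-\sigma)\}$. Letting $\sigma\to-\infty$ shows
that $h=0$ on $(-\infty,0]$, and letting $\sigma\uparrow1$ shows that
$|h(x)|\leq e^{-x}/2$. Fourier inversion now gives
\begin{equation*}
 G(t)=\int_0^\infty e^{tx}h(x)\dd x,\qquad t<1.
\end{equation*}
As $G$ has a triple zero at the origin, $\int x^jh(x)\dd x=0$ for $j=0,1,2$.

It follows that $\nu(\dd x)=\{e^{-x}/2-h(x)\}\dd x$ is a finite nonnegative
measure on $(0,\infty)$ with second moment one. The centered compound Poisson
law with this L\'evy measure has
\begin{equation*}
 K(t)=\frac{t^2}{2(1-t)}-G(t),\qquad 0\leq t<1.
\end{equation*}
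On $(0,1)$, the function $G$ is nonnegative and vanishes exactly on the nonempty
set $Z$. Hence $\cplus=1$ and $Z(X)=Z$.
\end{proof}

In particular, a law other than the equality law can have infinitely many
maximizers. This cannot happen with finitely many positive jump sizes.

\begin{theorem}[Finitely many positive jump sizes]
\label{thm:atoms}
If $\nu_+$ is concentrated on $n\geq1$ points, then $Z(X)$ has at most $n$
elements. Conversely, let $V,c>0$ and $0<t_1<\dots<t_n<1/c$. There is a law with
a Gaussian part, exactly $n$ positive jump sizes, and no negative jumps that has
variance $V$, scale $\cplus=c$, and $Z(X)=\{t_1,\dots,t_n\}$.
\end{theorem}

\begin{proof}
Let $\nu_+=\sum_{i=1}^n\lambda_i\delta_{b_i}$, so that $\tau=\infty$, and fix
any $c>0$. On $(0,1/c)$,
\begin{equation*}
 F'''(t)=\int x^3e^{tx}\nu_c(\dd x)
 +\int_{(-\infty,0)}|x|^3e^{tx}\nu(\dd x)
 -\sum_{i=1}^n\lambda_ib_i^3e^{b_it}.
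\end{equation*}
The operator $\prod_i(\partial_t-b_i)^2$ annihilates the sum and multiplies both
integrands by $\prod_i(x-b_i)^2$. The result is strictly positive. Each factor
$\partial_t-b=e^{bt}\partial_te^{-bt}$ lowers the number of zeros, counted with
multiplicity, by at most one. Hence $F'''$ has at most $2n$ zeros. Since
$F(0)=F'(0)=F''(0)=0$, Rolle's theorem shows that
\begin{equation}
 F\text{ has at most $2n$ zeros in $(0,1/c)$, counted with multiplicity.}
 \label{eq:count}
\end{equation}
For $c=\cplus$ we have $F\geq0$, so every such zero is multiple. This proves the
first assertion.

For the converse, consider the $2n+1$ entire functions
\begin{equation*}
 1,\qquad k_{t_i}(x),\qquad
 \partial_tk_t(x)\big|_{t=t_i}=\frac{e^{t_ix}-1}{x},\qquad 1\leq i\leq n.
\end{equation*}
After multiplication by $x^2$, a nontrivial linear combination becomes a nonzero
function of the form $P(x)+\sum_i(\beta_i+\gamma_ix)e^{t_ix}$ with
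$\deg P\leq2$. By the same Rolle argument, this function has at most $2n+2$ real
zeros, counted with multiplicity. The original combination thus has at most
$2n$, and our functions form a Chebyshev system on every interval.

Let $U(x)\in\R^{2n+1}$ be the vector of these functions, and let
$\xi=\int U\dd H_c$, which is finite because $t_n<1/c$. The point $\xi$ is
interior to the convex cone generated by $U([0,\infty))$. Otherwise a separating
hyperplane would give a nontrivial nonnegative combination with nonpositive
$H_c$-integral, which is impossible because $H_c$ has a positive density. By
surrounding $\xi$ with a simplex in the cone, we see that it is also interior to
the cone generated by $U([0,L])$ for some finite $L$.

For a Chebyshev system of $2n+1$ continuous functions on $[0,L]$, every interior
point of this cone is the integral of $U$ against a measure consisting of
positive masses at $0$ and at exactly $n$ points of $(0,L)$. This is the lower
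principal representation \citep[Chapter II, Section 3]{karlin1966}. Take the
measure representing $\xi$ as the canonical measure $H$. The resulting law has
variance $V$ and satisfies $F(t_i)=F'(t_i)=0$ for every $i$. By
\eqref{eq:count}, these zeros are exactly double and there are no others. Since
$F(t)\to\infty$ as $t\uparrow1/c$, we get $F\geq0$. Hence $\cplus=c$ and
$Z(X)=\{t_1,\dots,t_n\}$.
\end{proof}

\section{Skellam laws and log-concave jumps}
\label{sec:families}

The centered Skellam law has $a=0$ and
$\nu=\lambda\{p\delta_1+(1-p)\delta_{-1}\}$. For $p>0$, its positive part is
regular by Proposition~\ref{prop:examples}. With $d=2p-1$, we have
$V=\kappa_4=\lambda$ and $\kappa_3=\lambda d$. The cumulant test reads
$d\geq\sqrt3/2$, or $p\geq p_+=(2+\sqrt3)/4$. This is the threshold of
\citet[Theorem 6.2]{chen2026directional}. We can now describe the regime below
it.

\begin{corollary}[The interior Skellam regime]
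\label{cor:skellam}
For $0<p<p_+$, the objective $\Psi_V$ has a unique maximizer $t_p$. Both $t_p$
and $\cplus$ are real analytic in $p$ on this interval. As
$\varepsilon=p_+-p\downarrow0$,
\begin{equation*}
 t_p=20\varepsilon+O(\varepsilon^2),\qquad
 \cplus=\frac{2p-1}{3}+\frac{20\sqrt3}{9}\varepsilon^2+O(\varepsilon^3).
\end{equation*}
\end{corollary}

\begin{proof}
Uniqueness follows from Theorem~\ref{thm:main}, and analyticity follows as in
Corollary~\ref{cor:frontier}. We have
$2K(t)/(\lambda t^2)=1+dt/3+t^2/12+dt^3/60+O(t^4)$. Thus $\Psi_V$ is jointly
analytic in $(t,p)$ near $(0,p_+)$, with
\begin{equation*}
 \Psi_V(t)=\frac d3+\left(\frac1{12}-\frac{d^2}9\right)t
 +\left(\frac{d^3}{27}-\frac{7d}{180}\right)t^2+O(t^3).
\end{equation*}
The coefficients of $t$ and $t^2$ are $2\sqrt3\,\varepsilon/9+O(\varepsilon^2)$
and $-\sqrt3/180+O(\varepsilon)$. The implicit function theorem gives a
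stationary point $20\varepsilon+O(\varepsilon^2)$. For small $\varepsilon>0$,
this point is positive and has a positive objective value. It is therefore $t_p$
by Theorem~\ref{thm:main}. Substitution gives the expansion of $\cplus$.
\end{proof}

The example of \citet[Section 7.2]{chen2026spectrally} has $a=0$ and $\nu$
proportional to $39\delta_1+\delta_5$, and it fails the cumulant test. With
$z=e^{4t}/39$, the inequality $4m_3m_5\leq5m_4^2$ becomes
$390625z^2-6750z+1\geq0$. This holds for $z\geq1/39$, so $\nu_+$ is regular and
the maximizer in that example is unique as well.

For log-concave jumps, boundary control can also be decided explicitly.

\begin{theorem}[Exact regimes for log-concave jumps]
\label{thm:log-concave}
Suppose that $\nu_+$ has a log-concave density $f$. If $\tau<\infty$, then
$\ell=\lim_{x\to\infty}e^{\tau x}f(x)$ exists in $(0,\infty]$. For any Gaussian
part and any negative jumps of finite variance, the following statements hold.
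\begin{enumerate}
\item $\cplus=\kappa_3/(3V)$ if and only if \eqref{eq:test} holds.
\item $\cplus=1/\tau$ if and only if $\tau<\infty$ and $2\ell\leq V\tau^3$.
\item If neither condition holds, $\Psi_V$ has a unique maximizer. It lies in
$(0,\tau)$ and is nondegenerate.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:examples} and Theorem~\ref{thm:main}, only the
existence of $\ell$ and part 2 need proof. Since $\cplus>0$, we may assume that
$\tau<\infty$. The log-concave function $g(x)=e^{\tau x}f(x)$ is nondecreasing.
Otherwise it would decay at least exponentially, and $K$ would be finite beyond
$\tau$. Thus $\ell$ exists and $g\leq\ell$.

If $2\ell\leq V\tau^3$, then for $0<t<\tau$,
\begin{equation*}
 w(t)-V\leq\ell\int_0^\infty x^2(e^{tx}-1)e^{-\tau x}\dd x
 \leq V\{(1-t/\tau)^{-3}-1\}.
\end{equation*}
By \eqref{eq:gap}, the scale $1/\tau$ is feasible, so it is optimal.
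Conversely, as $t\uparrow\tau$, monotone convergence gives
\begin{equation*}
 (\tau-t)K(t)=\int_0^\infty e^{-y}g\!\left(\frac{y}{\tau-t}\right)\dd y+o(1)
 \longrightarrow\ell.
\end{equation*}
If $1/\tau$ is feasible, the left side is at most $V\tau t^2/2$. Hence
$2\ell\leq V\tau^3$.
\end{proof}

For instance, take a compound Poisson law with $N(\mu,\sigma^2)$ jumps, and put
$z=\mu^2/\sigma^2$. The cumulant test requires $\mu>0$ and
$3(z+1)(z^2+6z+3)\leq4z(z+3)^2$. The right scale is therefore locally controlled
exactly when $\mu>0$ and $z^3+3z^2+9z\geq9$. For all other parameters it is
attained at a unique interior point.

\section{Discussion}
\label{sec:discussion}

The Skellam transition lies on the surface $3V\kappa_4=4\kappa_3^2$,
$\kappa_3>0$. The same surface separates local from interior control for every
law with regular positive jumps and $\tau=\infty$. Gaussian noise and negative
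jumps can move a law across this surface, but they cannot create a second
maximizer. The proof compares no power series, so it also applies when the
negative jumps have heavy tails.

Some hypothesis on the positive jumps is unavoidable. By
Theorem~\ref{thm:atoms}, two positive jump sizes can produce two maximizers. By
Theorem~\ref{thm:sets}, the only general constraint on the maximizer set, apart
from the equality law, is a summability condition at the pole.

The necessity of regularity has been proved only for $\tau=\infty$, and it
concerns the cumulant test rather than uniqueness. For finite $\tau$, we have
shown regularity to be sufficient. Theorem~\ref{thm:main} makes no uniqueness
claim when $\cplus=1/\tau$, where the equality law has a whole interval of
maximizers.

\end{document}
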